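# Multiple Threshold Gates with Small Weights: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

An LTM gate outputs a Boolean function, with polynomially many transitions, of a weighted sum of its inputs. Bohossian and Bruck showed that every such gate, however large its weights, can be replaced by a depth-2 threshold circuit of polynomial size and polynomial weights: $LTM\subseteq\widehat{LT}_2$. Their proof quotes the Goldmann–Karpinski simulation of large weights by small ones.

We give a short direct proof. After the classical bound on the weights, which we also prove, it has three steps: (i) expand the output function in a finite Fourier series, (ii) round one randomly chosen frequency, and (iii) take a majority vote. It needs neither the decomposition into binary scales nor the arithmetic modulo primes used in earlier simulations. A gate with $n$ inputs and $T\ge1$ transitions becomes a circuit of $O(T^2n^4\log^2n)$ gates. The circuit is obtained by a probabilistic argument and is not explicit.

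Category: Theory, Circuit Complexity.

## 1 Introduction

The weights of an artificial neuron have to be stored with limited precision. Yet some functions of a single Linear Threshold (LT) gate, such as the comparison of two integers, need exponentially large weights. A basic result of threshold logic is that one extra layer removes this need. Bohossian and Bruck [Bohossian 96] extended it to Linear Threshold gates with Multiple transitions (LTM). The inclusion $LTM\subseteq\widehat{LT}_2$ is the main theorem of their classification.

Their argument splits an LTM gate into LT gates and quotes the simulation of a single LT gate, which is where the difficulty lies. That simulation was obtained in depth 3 in [Siu 91], and in depth 2, by a probabilistic argument, in [Goldmann 92]. It was made explicit in [Goldmann 93]. It was then simplified in [Hofmeister 96] and in [Amano 05], which has the simplest earlier proof we know and uses $\tilde O(n^5)$ gates.

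The depth-2 proofs share a plan. One examines the weighted sum at each of its binary scales, and designs tests for the scales that together recover its sign. The tests still involve large numbers, so they are carried out modulo many primes. One then bounds the size of the primes and the number of primes that give a false answer.

Here Fourier inversion replaces that whole plan. The idea is that in a periodic function of a weighted sum, the weights matter only modulo the period. If the function is a cosine, they also matter only to a few digits. The contributions of this paper are:

- We prove $LTM\subseteq\widehat{LT}_2$ directly, for arbitrary integer weights and all transitions at once. The case of one transition is $LT\subseteq\widehat{LT}_2$, with $O(n^4\log^2n)$ gates.
- We deduce from the same expansion that the inclusion is proper.
- We show that a different rounding brings the first-layer weights down to $O(\sqrt n)$.

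The theorem of [Bohossian 96] is an inclusion between non-uniform classes, and we prove it in full. We do not recover the explicitness of [Goldmann 93], [Hofmeister 96] and [Amano 05].

The ingredients are known. The bound on the weights goes back to [Muroga 61]. The logarithmic bound on the Fourier coefficients of an interval is familiar from the Pólya–Vinogradov inequality. Esfandiari and Hajiaghayi [Esfandiari 27], in work on learning, combine these two facts to expand a halfspace in complex exponentials with polynomial total weight. Our first step is that expansion, for several transitions. Sampling terms according to the size of their Fourier coefficients is the method of [Bruck 92] and [Siu 91] for parities, and of [Barron 93] for sinusoids.

Parities cannot handle a general LT gate [Goldmann 92]. Our point is that sinusoids can, and that rounding turns them into gates with small weights. We know of no earlier proof of the simulation along these lines.

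### 1.1 Definitions and Examples

Throughout, $X=(x_1,\dots,x_n)\in\{0,1\}^n$ and $n\ge2$. We write $[P]$ for 1 if $P$ is true and 0 otherwise, and $e(t)=\exp(2\pi\sqrt{-1}\,t)$.

**Definition 1** *(LT)*
An LT gate computes $[w\cdot X\ge t]$, with weights $w\in\mathbb Z^n$ and threshold $t\in\mathbb Z$.

**Definition 2** *(LTM)*
An LTM gate computes $f(X)=h(w\cdot X)$, where $w\in\mathbb Z^n$ and $h:\mathbb Z\to\{-1,1\}$. A transition is an integer $z$ with $h(z)\ne h(z-1)$. The class $LTM$ consists of the functions computed by such a gate with polynomially many transitions.

For convenience we write the output "false" of an LTM gate as $-1$. Only transitions within the range of $w\cdot X$ matter, since $h$ can be continued by constants outside it. As in [Bohossian 96], a hat means that the weights are polynomially bounded and a subscript gives the depth of a polynomial-size circuit.

**Example 1** *($\widehat{LTM}\subseteq\widehat{LT}_2$)*
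If $a\cdot X$ takes its values in $\{0,\dots,R\}$, then for any function $G$,

$$G(a\cdot X)=G(0)+\sum_{t=1}^{R}\bigl(G(t)-G(t-1)\bigr)\,[a\cdot X\ge t].\tag{1}$$

Other ranges are handled by a shift. Thus an LTM gate is a constant plus a linear combination of LT gates with the same weights, one per transition. This standard identity (see, e.g., [Hajnal 93]) settles the case of small weights.

We use Hoeffding's inequality [Hoeffding 63] in the following form. The average of $m$ independent random variables in $[-1,1]$ falls below its mean by $\tau>0$ or more with probability at most $\exp(-m\tau^2/2)$. The same bound holds for deviations above the mean.

### 1.2 Organization

Section 2.1 contains the complete proof of the inclusion. The rest is not needed for it: Section 2.2 separates the classes, and Section 3 treats smaller weights and arithmetic functions.

## 2 Classification of LTM

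We prove the inclusion first and turn to the separations afterwards.

### 2.1 Inclusion

**Theorem 3** *($LTM\subseteq\widehat{LT}_2$)*
Let $f$ be computed by an LTM gate with $n$ inputs, arbitrary integer weights and at most $T$ transitions, where $T\ge1$. Then $f$ is computed by a depth-2 LT circuit with $O(T^2n^4\log^2n)$ gates. The weights are $O(Tn^2\log n)$ in the first layer and $\pm1$ in the output gate.

Like the earlier simulations, we start from the fact that $O(n\log n)$ bits per weight are enough.

**Lemma 4** *(Classical Bound on the Weights)*
Any LTM gate can be rewritten with $|w_i|\le n!$ for all $i$, without increasing the number of transitions.

**Proof:** For $d\in\{-1,0,1\}^n$, impose on $v\in\mathbb R^n$ the constraint $v\cdot d\ge1$ if $w\cdot d>0$, and $v\cdot d=0$ if $w\cdot d=0$. The resulting polyhedron contains $w$. It contains no line, because each coordinate is bounded on at least one side. So it has a vertex $v$, which solves a nonsingular $n\times n$ system $Mv=b$ with all entries of $M$ and $b$ in $\{-1,0,1\}$. By Cramer's rule, $w'=|\det M|\,v$ is an integer vector with $|w'_i|\le n!$.

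Taking $d=X-X'$ shows that $w'\cdot X$ and $w\cdot X$ put the inputs in the same order, ties included. Hence $f$ is a function of $w'\cdot X$, and filling the gaps between the attained values requires no extra transitions. □

**Proof of Theorem 3:** By Lemma 4 we may assume $f(X)=h(w\cdot X)$ with $|w\cdot X|\le W=n\cdot n!$.

*Step 1: expand.* Let $N=2W+1$. Redefine $h$ outside $[-W,W]$ so that it has period $N$. It then has at most $T+1\le2T$ transitions per period. Fourier inversion gives

$$f(X)=\sum_{|k|\le W}c_k\,e\Bigl(\frac{k\,w\cdot X}{N}\Bigr),\qquad c_k=\frac1N\sum_{z\bmod N}h(z)\,e(-kz/N).\tag{2}$$

Shifting $z$ by one and subtracting, we get

$$\bigl(1-e(-k/N)\bigr)\,c_k=\frac1N\sum_{z\bmod N}\bigl(h(z)-h(z-1)\bigr)\,e(-kz/N).$$

The right side has modulus at most $4T/N$, while $|1-e(-k/N)|=2\sin(\pi|k|/N)\ge4|k|/N$. So $|c_k|\le T/|k|$ for $k\ne0$. Since $|c_0|\le1$ and $|f(X)|=1$,

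$$1\le A:=\sum_{|k|\le W}|c_k|\le1+2T(1+\ln W)=O(Tn\log n).\tag{3}$$

Write $c_k=|c_k|\,e(\phi_k)$, and choose $k$ at random with probability $|c_k|/A$. The real part of (2) says that

$$\mathbb E\,\cos2\pi\Bigl(\phi_k+\frac{k\,w\cdot X}{N}\Bigr)=\frac{f(X)}{A}.\tag{4}$$

*Step 2: round.* Let $q=\lceil4\pi nA\rceil$, and define the small weights

$$a_i=\lfloor qkw_i/N\rfloor\bmod q\ \in\{0,\dots,q-1\}.$$

Modulo 1, the numbers $a_i/q$ and $kw_i/N$ differ by less than $1/q$. So replacing $k\,w\cdot X/N$ by $a\cdot X/q$ changes the cosine in (4) by at most $2\pi n/q\le1/(2A)$.

Choose $u$ uniformly in $[-1,1]$, independently of $k$, and define the random gate

$$g(X)=\begin{cases}\ \ 1&\text{if }\cos2\pi(\phi_k+a\cdot X/q)\ge u,\\-1&\text{otherwise.}\end{cases}$$

The average of $g(X)$ over $u$ is exactly this cosine. Therefore, for every $X$,

$$\mathbb E\bigl(f(X)g(X)\bigr)\ge\frac1A-\frac1{2A}=\frac1{2A}.$$

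*Step 3: vote.* Take $m=\lceil8nA^2\rceil$ independent copies $g_1,\dots,g_m$ of $g$. For each $X$, Hoeffding's inequality gives

$$\Pr\Bigl(f(X)\sum_jg_j(X)\le0\Bigr)\le\exp\Bigl(-\frac{m}{8A^2}\Bigr)<2^{-n}.$$

So we can fix the copies so that $\sum_jg_j(X)$ is nonzero and has the sign of $f(X)$ for all $2^n$ inputs.

Each $g_j$ is a function of its own sum $a\cdot X\in\{0,\dots,nq\}$. Over this range the cosine goes through $n$ periods, so $g_j$ has at most $2n$ transitions. By (1),

$$\sum_jg_j(X)=C+2\sum_{l=1}^{p}\sigma_lf_l(X),\tag{5}$$

where $p\le2nm$, $|C|\le m$, $\sigma_l=\pm1$, and each $f_l$ is an LT gate with weights in $\{0,\dots,q-1\}$ and threshold in $\{1,\dots,nq\}$. The output gate $[\sum_l\sigma_lf_l\ge\lceil-C/2\rceil]$ accepts exactly when $f(X)=1$. The bounds on $p$ and $q$ follow from (3). □

### 2.2 Separation

In [Bohossian 96] the inclusion is shown to be proper by a second appeal to [Goldmann 93], together with the lower bound of [Hajnal 93]. With (2) in hand, the usual matrix norm argument of communication complexity (see [Linial 09]) is enough. Let $IP_1(X,Y)$ be true when $\sum_ix_iy_i\ge1$.

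**Proposition 5** *($IP_1\in\widehat{LT}_2$ but $IP_1\notin LTM$)*

**Proof:** The function is an OR of $n$ ANDs, so it is in $\widehat{LT}_2$. Suppose an LTM gate $f$ with $T$ transitions computes it, so that $(1-f)/2=\prod_i(1-x_iy_i)$. Let $Q$ be the $n$-th tensor power of the orthogonal matrix

$$\frac1{\sqrt5}\begin{pmatrix}1&2\\2&-1\end{pmatrix},$$

whose rows and columns are indexed by $0,1$. Put $L(F)=\sum_{X,Y}Q_{X,Y}F(X,Y)$. Multiplying over the coordinates gives $L((1-f)/2)=5^{n/2}$.

If $F(X,Y)=\alpha(X)\beta(Y)$ with $|\alpha|=|\beta|=1$, then $|L(F)|\le2^n$ by Cauchy–Schwarz, since $Q$ is orthogonal. The constant 1 and all the exponentials in (2) have this form. Hence $5^{n/2}\le2^n(1+A)/2$. As $\sqrt5>2$, the bound (3) for $2n$ variables forces $T$ to be exponential. □

The other separations of [Bohossian 96] do not depend on the simulation. We recall their arguments for completeness.

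- Parity is in $\widehat{LTM}$. It is not in $LT$, because an LT function is increasing or decreasing in each variable.
- The comparison of two $n$-bit integers $X$ and $Y$ is in $LT$. It is not in $\widehat{LTM}$: fixing $Y$ leaves $2^n$ distinct functions of $X$, whereas with small weights the contribution of $Y$ takes only polynomially many values.
- The bit of weight $2^{n-1}$ in $X+Y$ is an LTM function with three transitions. Both arguments apply to it, so it lies outside $LT\cup\widehat{LTM}$.

## 3 Applications

The simulation is often used in a stronger form, in which the weighted sum entering the output gate already approximates $f$. This is the form on which [Bohossian 96] relies. Rounding at random in Step 2 gives it, with first-layer weights bounded independently of $T$ and of the accuracy.

**Theorem 6** *(Approximation with Weights $O(\sqrt n)$)*
Let $f$ be as in Theorem 3 and let $0<\varepsilon\le1$. There are $p=O(T^2n^4\log^2n/\varepsilon^2)$ LT gates $f_l$ with integer weights between $0$ and $\pi\sqrt n$, signs $\sigma_l$, an integer $C$ and a real $\lambda>0$ such that

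$$\Bigl|f(X)-\lambda\Bigl(C+2\sum_{l=1}^p\sigma_lf_l(X)\Bigr)\Bigr|<\varepsilon\quad\text{for all }X.$$

In particular, taking $\varepsilon=1$, Theorem 3 holds with first-layer weights at most $\pi\sqrt n$.

**Proof:** Let $q=\lceil\pi\sqrt n\rceil$ and $\rho=\cos(\pi/q)$. Then $\rho^n\ge1-n\pi^2/(2q^2)\ge1/2$. Choose $k$ as in Step 1, and put

$$\xi_i=2x_i-1,\qquad\theta_i=\frac{kw_i}{2N},\qquad\psi=\phi_k+\sum_i\theta_i.$$

The cosine in (4) is then $\cos2\pi(\psi+\theta\cdot\xi)$.

The convex hull of the $q$-th roots of unity contains the circle of radius $\rho$ about 0. So, given $k$, we can choose independent random $a_i\in\{0,\dots,q-1\}$ with $\mathbb E\,e(a_i/q)=\rho\,e(\theta_i)$. Conjugating when $\xi_i=-1$ and multiplying over $i$, we obtain

$$\mathbb E\bigl(e(a\cdot\xi/q)\mid k\bigr)=\rho^n\,e(\theta\cdot\xi).$$

Define $g(X)$ as in Step 2, by comparing $\cos2\pi(\psi+a\cdot\xi/q)$ with an independent uniform $u\in[-1,1]$. By (4),

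$$\mathbb E\,g(X)=\delta f(X),\qquad\text{where }\delta=\rho^n/A\ge1/(2A).$$

Take $m=\lceil2(n+1)/(\varepsilon\delta)^2\rceil$ independent copies of $g$. For each $X$, their average differs from $\delta f(X)$ by $\varepsilon\delta$ or more with probability at most $2\exp(-n-1)<2^{-n}$. Fix copies for which this happens for no $X$, and set $\lambda=1/(m\delta)$.

Since $a\cdot\xi=2\,a\cdot X-\sum_ia_i$, each copy is a function of $a\cdot X\in\{0,\dots,nq\}$. Its cosine goes through $2n$ periods on this range, so it has at most $4n$ transitions. By (1), the sum of the copies has the form (5) with $p\le4nm$. □

**Example 2** *(Addition and Product)*
We follow [Bohossian 96] in writing addition with LTM gates. Consider the bit of weight $2^l$ in the sum of $r$ nonnegative $n$-bit integers. It depends only on the sum $z$ of their residues modulo $2^{l+1}$, which is a weighted sum of the input bits. We have $0\le z<r2^{l+1}$, and the bit changes only at multiples of $2^l$. So it is an LTM function with fewer than $2r$ transitions.

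For $r$ polynomial in $n$, Theorem 3 puts every bit of the sum in $\widehat{LT}_2$. A product of two integers is a sum of $n$ partial products, whose bits are computed by one layer of AND gates. Hence the product is in $\widehat{LT}_3$. This gives self-contained proofs of these two upper bounds of [Siu 94].

## 4 Conclusions

An LTM function is, up to a polynomial factor, an average of cosines of weighted sums, and a cosine needs its weights only to low precision. These two facts and a majority vote prove $LTM\subseteq\widehat{LT}_2$. The same expansion shows that the inclusion is proper, and that first-layer weights $O(\sqrt n)$ are enough. Two questions left by this work are (i) whether the frequencies can be chosen explicitly with the same size bound and an equally short proof, and (ii) how small the first-layer weights can be in a simulation of polynomial size.
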